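# Online Learning with Memory via Frank-Wolfe Optimization: A Short Proof of the Dynamic Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear optimization over a convex set is often much cheaper than projection onto it. Zhou, Xu, and Tzoumas (2023) exploit this in Meta-OFW, an algorithm for *Online Convex Optimization with Memory* (OCO-M). Their main theorem bounds its dynamic regret by $\mathcal O(\sqrt{T(1+V_T+\bar D_T+C_T)})$. We give a self-contained proof of about one page, with the same assumptions and parameters. It rests on two telescoping sums and uses no mirror-descent theory.

The statement needs one correction: the variations $V_T$ and $\bar D_T$ must refer to the losses on which the base-learners run. We prove the bound both when these are the true losses and when they are linearizations. If linearized base-learners are paired with the variations of the true losses, the bound is false, and we give a counterexample. We recover that guarantee with a single Frank-Wolfe learner whose step size is proportional to its duality gap. Its analysis takes a few lines.

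## 1. Introduction

In Online Convex Optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal X$ and only then sees the loss $f_t$. In OCO-M, the loss also depends on the preceding $m$ decisions. The *dynamic regret* against comparators $v_1,\dots,v_T\in\mathcal X$ is

$$
\mathrm{Regret}^D_T=\sum_{t=1}^T f_t(x_{t-m},\dots,x_t)-\sum_{t=1}^T f_t(v_{t-m},\dots,v_t). \tag{1}
$$

Meta-OFW runs several copies of Online Frank-Wolfe (OFW) and averages them with Hedge. Theorem 2 of Zhou et al. (2023) states that, for all comparators,

$$
\mathrm{Regret}^D_T\le \mathcal O\Big(\sqrt{T(1+V_T+\bar D_T+C_T)}\Big). \tag{2}
$$

Here $V_T$, $\bar D_T$, and $C_T$ measure how much the losses, the gradients, and the comparators vary. The learner knows none of them.

A short proof of (2) faces three challenges.

- **Challenge I: Nonsmooth Losses.** The usual Frank-Wolfe descent estimate is unavailable. The original proof derives and solves a recursion for the regret against moving comparators.
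- **Challenge II: Moving Weights.** Memory penalizes movement, including movement caused by Hedge. The original proof controls it with a general theorem on mirror descent, which rests on three imported lemmas.
- **Challenge III: Two Loss Sequences.** The original proof applies the OFW bound to linearized losses, whereas $V_T$ and $\bar D_T$ are defined from the true losses.

**Need.** *An elementary proof of (2) that keeps track of which losses are being measured.*

**Contributions.**

- *A short proof.* We prove (2) for base-learners run on either loss sequence, with the variations of that sequence (Theorem 2). A comparator-free inequality for the duality gaps replaces the recursion. The ratio of consecutive Hedge weights replaces mirror descent.
- *The scope of the theorem.* Read literally, the source pairs linearized base-learners with the variations of the true losses. We show that (2) fails under this reading (Proposition 1).
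- *A proof without a meta-learner.* One OFW learner attains (2) with the true variations and one gradient per round (Theorem 1).

**Table 1. Projection-free dynamic regret bounds.** GO is the number of gradients per round. The true (unary) losses are $\tilde f$, and their linearizations are $g$.

| Reference | Losses | Memory | GO | Variations of | Order of regret |
|---|---|---|---|---|---|
| Wan et al. (2023) | Convex, smooth | No | $1$ | $\tilde f$ | $\sqrt{T(1+V_T)}$ |
| Theorem 1 | Convex | Yes | $1$ | $\tilde f$ | $\sqrt{T(1+V_T+D_T)}+C_T$ |
| Theorem 2, $h=\tilde f$ | Convex | Yes | $\mathcal O(\log T)$ | $\tilde f$ | $\sqrt{T(1+V_T+\bar D_T)}+C_T$ |
| Theorem 2, $h=g$ | Convex | Yes | $1$ | $g$ | $\sqrt{T(1+V_T)}+C_T$ |

## 2. Related Work

We discuss Frank-Wolfe methods, memory, and Hedge in turn, and say which ideas we borrow.

**OCO without Memory.** Kalhan et al. (2021) bound the dynamic regret of OFW for smooth losses. Zhou et al. (2023) remove smoothness by applying convexity at the new iterate, and our Lemma 1 keeps this idea. Wan et al. (2023) avoid a meta-learner by a line search that uses the smoothness constant. Theirs is the closest result to Theorem 1, which allows nonsmooth losses and memory. Taking the step proportional to the gap, and then summing squared gaps, follows the offline analysis of Lacoste-Julien (2016). Our counterexample borrows the mechanism of Nesterov's (2018) nonsmooth example: the minimizer stays outside the convex hull of the Frank-Wolfe vertices.

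**OCO with Memory.** The reduction from memory to switching cost is that of Anava et al. (2015). Zhang et al. (2018) aggregate a geometric pool of step sizes. Zhang et al. (2021) and Zhao et al. (2022) charge each base-learner for its own movement, and split the movement of the average into that of the points and that of the weights. We use this split too. Recent work treats unconstrained domains (Qiu et al., 2026) and lookahead (Zhang et al., 2026). We know of no later proof of the Meta-OFW bound.

**Hedge with Switching Costs.** Bounding regret by looking one step ahead and paying for stability is the method of Kalai and Vempala (2005). That Hedge keeps most of its mass in place underlies the algorithm of Geulen et al. (2010). We derive the forms we need directly, so no outside result is assumed.

## 3. Problem Formulation

**Problem 1 (OCO-M).** In round $t=1,\dots,T$, the learner picks $x_t\in\mathcal X$, observes $f_t:\mathcal X^{m+1}\to\mathbb R$, and pays $f_t(x_{t-m},\dots,x_t)$. All points with time index $t\le0$ equal $0$. The goal is to keep (1) small.

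**Definition 1 (Unary Loss).** $\tilde f_t(x)\triangleq f_t(x,\dots,x)$.

The assumptions are those of Zhou et al. (2023). Norms are Euclidean, and $\nabla$ may denote a subgradient.

**Assumption 1 (Domain).** $\mathcal X$ is convex and compact, contains $0$, and has diameter at most $D$.

**Assumption 2 (Convexity).** Each $\tilde f_t$ is convex.

**Assumption 3 (Bounded Loss).** $0\le a\le f_t\le a+c$.

**Assumption 4 (Lipschitz Loss).** $|f_t(x_0,\dots,x_m)-f_t(y_0,\dots,y_m)|\le L\sum_{j=0}^m\|x_j-y_j\|$.

**Assumption 5 (Bounded Gradient).** $\|\nabla\tilde f_t\|\le G$ on $\mathcal X$.

We take $c,D,G>0$ and set $\lambda\triangleq m^2L$. If $m^2L=0$, any $\lambda>0$ may be used. Constants in $\mathcal O(\cdot)$ depend only on $a,c,D,G,\lambda$.

For losses $h=(h_t)$ on $\mathcal X$ and points $y=(y_t)$, define

$$
\begin{aligned}
V_T(h)&\triangleq\sum_{t=2}^T\sup_{\mathcal X}|h_t-h_{t-1}|,\\
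D_T(h,y)&\triangleq\sum_{t=2}^T\|\nabla h_t(y_t)-\nabla h_{t-1}(y_{t-1})\|^2,\\
C_T&\triangleq\sum_{t=2}^T\|v_t-v_{t-1}\|.
\end{aligned}\tag{3}
$$

The source starts these sums at $t=1$, which can only enlarge them. Since $C_T\le DT$, we have $C_T\le\sqrt{DTC_T}$. An additive $\mathcal O(C_T)$ is therefore absorbed in (2).

## 4. Frank-Wolfe Algorithms for OCO-M

We first describe OFW (Section 4.1) and then Meta-OFW (Section 4.2).

### 4.1 The Online Frank-Wolfe (OFW) Algorithm

> **Algorithm 1: OFW on convex losses $h_t$, with step sizes $\sigma_t\in[0,1]$.**
> Start at any $y_1\in\mathcal X$. In round $t$:
> 1. Compute $q_t=\nabla h_t(y_t)$ and $s_t\in\arg\min_{s\in\mathcal X}\langle q_t,s\rangle$.
> 2. Set $y_{t+1}=y_t+\sigma_t(s_t-y_t)$.

The *duality gap* is $\gamma_t\triangleq\langle q_t,y_t-s_t\rangle\ge0$. By convexity and the choice of $s_t$,

$$
h_t(y_t)-h_t(v)\le\gamma_t\qquad\text{for all }v\in\mathcal X. \tag{4}
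$$

It thus suffices to bound the gaps.

**Lemma 1 (Weighted Sum of Gaps).** *Suppose all $h_t$ take values in one interval of length $R$. Let $\delta_t\triangleq D\|q_{t+1}-q_t\|$. Then*

$$
\sum_{t<T}\sigma_t(\gamma_t-\delta_t)\le R+V_T(h). \tag{5}
$$

*If the $h_t$ are linear, (5) holds with $0$ in place of $\delta_t$.*

**Theorem 1 (Dynamic Regret Bound of OFW with Gap Step Size).** *Under Assumptions 1–5, play the iterates $x_t$ of OFW on $\tilde f$ with $\sigma_t=\gamma_t/(GD)$. Let $V_T=V_T(\tilde f)$ and $D_T=D_T(\tilde f,x)$. Then, for all comparators,*

$$
\mathrm{Regret}^D_T\le\Big(1+\frac\lambda G\Big)\sqrt{T\big(2GD(c+V_T)+D^2D_T\big)}+\lambda(C_T+2D)+c. \tag{6}
$$

The proofs are in Appendices A and B.

**Remark 1 (Unknown Variation Needs No Meta-Learner).** With one learner, $\bar D_T=D_T$, so (6) implies (2). This learner uses one gradient and one linear optimization per round, and need not know $T$.

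### 4.2 The Meta-OFW Algorithm

Let $\alpha=2(a+c)$. The parameters of Zhou et al. (2023) are

$$
\begin{gathered}
N=\Big\lceil\tfrac12\log_2\big(1+\tfrac{Tc}\alpha\big)\Big\rceil+1,\qquad
\eta_i=2^{i-1}\sqrt{\frac{\alpha}{\lambda TD}}\quad(1\le i\le N),\\
p_{1,i}=\frac{N+1}{N}\cdot\frac1{i(i+1)},\qquad
\epsilon=\sqrt{\frac{2}{(2\lambda+G)(\lambda+G)D^2T}}.
\end{gathered}\tag{7}
$$

Only step sizes $\eta_i\le1$ are kept, and $N$ is reduced accordingly. The algorithm is thus defined for $T\ge\alpha/(\lambda D)$. If a step size is discarded, the last one kept exceeds $1/2$. Otherwise, (7) gives $\eta_N\ge\sqrt{c/(\lambda D)}$. In both cases,

$$
\eta_1=\Theta(T^{-1/2}),\qquad \eta_{i+1}=2\eta_i,\qquad \eta_N=\Theta(1). \tag{8}
$$

> **Algorithm 2: Meta-OFW (Zhou et al., 2023).**
> Start at any $x_{1,1},\dots,x_{1,N}\in\mathcal X$. In round $t$:
> 1. Play $x_t=\sum_ip_{t,i}x_{t,i}$ and observe $f_t$.
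> 2. Form $g_t(x)=\langle\nabla\tilde f_t(x_t),x\rangle$ and $\ell_{t,i}=g_t(x_{t,i})+\lambda\|x_{t,i}-x_{t-1,i}\|$.
> 3. Set $p_{t+1,i}=p_{t,i}e^{-\epsilon\ell_{t,i}}\big/\sum_jp_{t,j}e^{-\epsilon\ell_{t,j}}$.
> 4. Obtain each $x_{t+1,i}$ from $x_{t,i}$ by an OFW step of size $\eta_i$ on the *base loss* $h_t$.

**Remark 2 (Two Choices of Base Loss).** The source defines $V_T$ from the true losses, and $\bar D_T$ from their gradients at each base-learner's own points. This corresponds to $h=\tilde f$. Its description of the base-learners and its proof use $h=g$. We treat both choices at once.

## 5. Dynamic Regret Guarantees of Meta-OFW

For the chosen base losses $h$, let

- $V_T\triangleq V_T(h)$ be the loss variation;
- $\bar D_T\triangleq\max_iD_T(h,x_{\cdot,i})$ be the largest gradient variation of a base-learner.

**Theorem 2 (Dynamic Regret Bound of Meta-OFW).** *Under Assumptions 1–5, run Meta-OFW with $h=\tilde f$ or with $h=g$. Then, for all comparators,*

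$$
\mathrm{Regret}^D_T\le\mathcal O\Big(\sqrt{T(1+V_T)}\Big)+D\sqrt{T\bar D_T}+\lambda C_T. \tag{9}
$$

*In particular, (2) holds. For $h=g$, the term containing $\bar D_T$ can be omitted.*

The proof is in Appendix C. The two choices of $h$ cannot be mixed, as Appendix D shows.

**Proposition 1 (The Variations Must Match the Base Losses).** *There are a set $\mathcal X\subset\mathbb R^3$ and fixed constants in Assumptions 1–5 with the following property. For every large $T$, there are losses on which Meta-OFW with $h=g$, started at the origin, has regret $\Omega(T^{7/10})$ against a constant comparator, while*

$$
V_T(\tilde f)+\max_iD_T(\tilde f,x_{\cdot,i})+D_T(\tilde f,x)=\mathcal O(T^{1/5}).
$$

*With these variations, the right side of (2) would be $\mathcal O(T^{3/5})$.*

**Remark 3 (Comparison with the Original Proof).** Both proofs of Theorem 2 reduce memory to movement and compare with one well-tuned base-learner. Ours drops the regret recursion for OFW, the dynamic regret theorem for mirror descent, its three supporting lemmas, and the strong convexity of entropy. It also needs no estimate of the best learner's index, because the cost of the prior is absorbed in that learner's switching term. The proof of Theorem 1 further drops Hedge and the step-size pool.

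## 6. Conclusion

The Meta-OFW bound follows by telescoping the loss of one base-learner and the logarithm of its weight (Theorem 2). The variations must be those of the base losses (Proposition 1). With a step proportional to the gap, the first telescoping sum alone gives the bound for the true losses, at one gradient per round (Theorem 1). We have not examined the source's application to control.

## Appendix A. Analysis of OFW without Memory

*Proof of Lemma 1.* Since $y_t-y_{t+1}=\sigma_t(y_t-s_t)$, Cauchy–Schwarz and convexity at $y_{t+1}$ give

$$
\sigma_t(\gamma_t-\delta_t)\le\langle q_{t+1},y_t-y_{t+1}\rangle\le h_{t+1}(y_t)-h_{t+1}(y_{t+1}).
$$

For linear losses, use instead $\sigma_t\gamma_t=h_t(y_t)-h_t(y_{t+1})$. Either right side is at most

$$
h_t(y_t)-h_{t+1}(y_{t+1})+\sup_{\mathcal X}|h_{t+1}-h_t|.
$$

Summing over $t<T$ gives (5). ∎

## Appendix B. Dynamic Regret Analysis of OFW in OCO-M

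### B.1 From Memory to Switching Cost

For any sequence $(y_t)$ in $\mathcal X$, Assumption 4 and the triangle inequality give

$$
|f_t(y_{t-m},\dots,y_t)-\tilde f_t(y_t)|\le mL\sum_{j=0}^{m-1}\|y_{t-j}-y_{t-j-1}\|.
$$

Each increment appears for at most $m$ values of $t$. Applying this to the decisions and to the comparators yields

$$
\mathrm{Regret}^D_T\le\sum_{t=1}^T\Big(\tilde f_t(x_t)-\tilde f_t(v_t)+\lambda\|x_t-x_{t-1}\|\Big)+\lambda(C_T+D). \tag{10}
$$

### B.2 Proof of Theorem 1

The steps lie in $[0,1]$ because $0\le\gamma_t\le GD$. Since $\gamma_t^2\le2\gamma_t(\gamma_t-\delta_t)+\delta_t^2$, Lemma 1 with $R=c$ gives

$$
\sum_{t<T}\gamma_t^2\le2GD(c+V_T)+D^2D_T.
$$

By (4) and $\|x_{t+1}-x_t\|\le\gamma_t/G$, the sum in (10) is at most $(1+\lambda/G)\sum_{t<T}\gamma_t+c+\lambda D$. The last two terms cover the final loss and the first move. Cauchy–Schwarz gives (6). ∎

## Appendix C. Dynamic Regret Analysis of Meta-OFW

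*Proof of Theorem 2.* Fix a base-learner $k$, and let $\gamma_t\le GD$ be its gaps.

**The weights.** The entries of $\ell_t$ differ by at most $B\triangleq(G+\lambda)D$. Hence the ratios $w_i\triangleq p_{t+1,i}/p_{t,i}$ satisfy

$$
w_i\ge e^{-\epsilon B},\qquad \epsilon(\ell_{t,i}-\ell_{t,k})=\ln w_k+\ln(1/w_i).
$$

By the first relation, $p_{t+1}=(1-\beta)p_t+\beta\pi_t$ for a probability vector $\pi_t$, where $\beta=1-e^{-\epsilon B}\le\epsilon B$. So *one update of the weights moves any weighted average by at most $\epsilon B$ times the diameter of the points averaged.* Applied to the points $x_{t-1,i}$, with $p_0=p_1$, this gives

$$
\|x_t-x_{t-1}\|\le\sum_ip_{t,i}\|x_{t,i}-x_{t-1,i}\|+\epsilon BD. \tag{11}
$$

Applied to the numbers $\ell_{t,i}$, it gives $\langle p_t,\ell_t\rangle\le\langle p_{t+1},\ell_t\rangle+\epsilon B^2$.

Now average the second relation with weights $p_{t+1,i}$. By concavity, $\sum_ip_{t+1,i}\ln(1/w_i)\le\ln\sum_ip_{t,i}=0$. Therefore

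$$
\langle p_t,\ell_t\rangle-\ell_{t,k}\le\frac1\epsilon\ln\frac{p_{t+1,k}}{p_{t,k}}+\epsilon B^2. \tag{12}
$$

**Dynamic regret bound.** For either choice of $h$,

$$
\tilde f_t(x_t)-\tilde f_t(v_t)\le g_t(x_t)-g_t(x_{t,k})+h_t(x_{t,k})-h_t(v_t).
$$

Indeed, this is the convexity inequality $\tilde f_t(x_t)-\tilde f_t(y)\le g_t(x_t)-g_t(y)$, with $y=x_{t,k}$ if $h=\tilde f$ and $y=v_t$ if $h=g$. Add $\lambda$ times (11), and use (4) and the linearity of $g_t$:

$$
\begin{aligned}
&\tilde f_t(x_t)-\tilde f_t(v_t)+\lambda\|x_t-x_{t-1}\|\\
&\qquad\le\big[\langle p_t,\ell_t\rangle-\ell_{t,k}+\lambda\epsilon BD\big]+\lambda\|x_{t,k}-x_{t-1,k}\|+\gamma_t.
\end{aligned}
$$

We sum the three terms on the right over $t$.

- The bracket telescopes by (12). By (7), $p_{1,k}\ge1/(k(k+1))$ and $\epsilon B(B+\lambda D)T=2/\epsilon$. Its sum is thus at most
$$
\frac{2+\ln(k(k+1))}{\epsilon}\le\frac{3\cdot2^{k-1}}\epsilon=\frac{3\eta_k}{\epsilon\eta_1}=\mathcal O(T\eta_k).
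$$
- The movement terms sum to at most $\lambda D(1+T\eta_k)$.
- The base losses take values in one interval of length $R=\max\{c,2GD\}$. By Lemma 1 and Cauchy–Schwarz,
$$
\sum_{t=1}^T\gamma_t\le GD+\frac{R+V_T}{\eta_k}+D\sqrt{T\bar D_T}.
$$
For $h=g$, the last term is absent.

Substituting in (10), we obtain for every $k$

$$
\mathrm{Regret}^D_T\le\mathcal O\Big(T\eta_k+\frac{1+V_T}{\eta_k}\Big)+D\sqrt{T\bar D_T}+\lambda C_T.
$$

Since $V_T\le RT$, the number $\sqrt{(1+V_T)/T}$ lies between $T^{-1/2}$ and $\sqrt{1+R}$. By (8), some $\eta_k$ is within a constant factor of it. This $k$ gives (9). ∎

## Appendix D. Counterexample for Mismatched Variations

This appendix is not used in the proofs of Theorems 1 and 2.

*Proof of Proposition 1.*

**Construction.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and take the cone

$$
\mathcal X=\{(z,u):u\ge0,\ |z|+u\le1\}.
$$

Let $m=L=G=c=1$, $a=0$, and $D=2$. Then $\lambda=1$, $\eta_1=T^{-1/2}$, and $\epsilon=(12T)^{-1/2}$. Put $r=T^{-3/10}$ and $\rho=T^{-1/5}$. Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $|\omega-1|=3r$.

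Let $z_t$ be the first component of $x_t$. The loss $f_t$ depends only on the current decision:

$$
\tilde f_t(z,u)=r(1-u)+2r\sqrt{\rho^2+|z-b_t|^2},\qquad b_t=z_t+\rho\omega^t.
$$

Assumptions 1–5 hold for large $T$. The algorithm is deterministic, so these losses can be fixed in advance.

**The base-learners.** The gradient at $x_t$ is $(-\sqrt2r\omega^t,-r)$. The unique minimizer of $g_t$ on $\mathcal X$ is therefore $(\omega^t,0)$. Hence $x_{t,i}=(z_{t,i},0)$, where

$$
z_{0,i}=z_{1,i}=0,\qquad z_{t+1,i}=(1-\eta_i)z_{t,i}+\eta_i\omega^t\quad(t\ge1).
$$

By induction, $z_{t+1,i}-\omega z_{t,i}=\eta_i(1-\eta_i)^{t-1}\omega$, which has modulus at most $1/t$. The movement

$$
\mu_{t,i}\triangleq|z_{t,i}-z_{t-1,i}|=\big|(\omega-1)z_{t,i}+(z_{t,i}-\omega z_{t-1,i})\big|
$$

thus satisfies

$$
\big|\,\mu_{t,i}-3r|z_{t,i}|\,\big|\le2/t. \tag{13}
$$

**The meta-learner.** By (13), $|g_t(x_{t,i})|\le\sqrt2r|z_{t,i}|\le\mu_{t,i}/2+1/t$. Hence

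$$
\tfrac12\mu_{t,i}-\tfrac1t\le\ell_{t,i}\le\tfrac32\mu_{t,i}+\tfrac1t.
$$

Sum (12) with $k=1$, and use $\mu_{t,1}\le2T^{-1/2}$. This gives $\sum_{t,i}p_{t,i}\mu_{t,i}=\mathcal O(\sqrt T)$. By (11) and (13), respectively,

$$
\sum_t|z_t-z_{t-1}|=\mathcal O(\sqrt T),\qquad r\sum_t|z_t|=\mathcal O(\sqrt T). \tag{14}
$$

**Regret.** Compare with the apex $v=(0,1)$. We have $\tilde f_t(x_t)\ge r$ and $\tilde f_t(v)\le2r(2\rho+|z_t|)$. By (14),

$$
\mathrm{Regret}^D_T\ge(1-4\rho)rT-\mathcal O(\sqrt T)=(1-o(1))\,T^{7/10}.
$$

**Variations.** The loss is $2r$-Lipschitz in $b_t$, and $|b_t-b_{t-1}|\le|z_t-z_{t-1}|+3r\rho$. By (14),

$$
V_T(\tilde f)=\mathcal O(r\sqrt T+r^2\rho T)=\mathcal O(T^{1/5}).
$$

The gradient of $\tilde f_t$ is a fixed $(2r/\rho)$-Lipschitz function of $z-b_t$. By (13), (11), and $\epsilon\le r$, each of $z_{t,i}$, $z_t$, and $b_t$ moves by $\mathcal O(r+1/t)$ in round $t$, uniformly in $i$. So $D_T(\tilde f,x)$ and every $D_T(\tilde f,x_{\cdot,i})$ are

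$$
\mathcal O\big((r/\rho)^2(r^2T+1)\big)=\mathcal O(T^{1/5}).\qquad ∎
$$
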